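# Double Double Descent Beyond the Euclidean Norm: On Transfer Learning with Arbitrary Symmetric Convex Penalties

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study parameter transfer between two linear regression problems whose solutions interpolate their training data. Dar and Baraniuk computed the target error of this procedure for minimum $\ell_2$-norm solutions and found a double descent along both the source and the target axis. For the minimum $\ell_1$-norm solution they gave experiments. We extend their formula, with a controlled remainder, to every convex penalty that is invariant under permutations and sign changes. The penalties may be chosen after seeing the data. The result is non-asymptotic and covers all numbers of examples and parameters. It shows that the expected error is infinite in exactly the same cases for all these penalties, and otherwise has the same two-dimensional shape. Near the peaks, for spread-out signals and bounded signal-to-noise ratios, the Euclidean formula is asymptotically exact for all of them. A signal concentrated on few coordinates can raise the peak, and we bound this effect with a sharp constant.

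## 1. Introduction

A common form of transfer learning copies some parameters of a source model into a target model, freezes them, and trains the others. When a model is overparameterized, its data do not determine its parameters. The training method selects one interpolating solution, often the one that minimizes a penalty. Gradient descent on a linear model selects the $\ell_2$ norm. Mirror descent and diagonal linear networks lead to other convex penalties [11, 22].

Dar and Baraniuk [6] analyzed frozen transfer for Gaussian linear regression with the $\ell_2$ norm. Their exact formula has one peak at the interpolation threshold of each task. Its proof rests on the pseudoinverse, which has no counterpart for other penalties. This leaves open whether the *double double descent* belongs to the transfer architecture or to the Euclidean norm.

In this paper we answer the question for all *symmetric* convex penalties. These include the $\ell_q$ norms for $1\le q\le\infty$, the elastic net, sorted $\ell_1$ norms, and the hyperbolic entropy of uniformly initialized diagonal networks. We do not analyze the penalties one at a time. We bound the worst error in the set of all interpolators that some symmetric penalty selects. For one task with $n$ examples, $p\ge n+2$ parameters, signal $\beta$ and noise variance $\sigma^2$, the expectation of this worst error lies between
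$$
\frac{p-1}{p-n-1}\,\sigma^2
\qquad\text{and}\qquad
\frac{p-1}{p-n-1}\Big(\sigma^2+\|\beta\|_{[p-n+1]}^2+C\delta\,(\sigma^2+\|\beta\|^2)\Big).
$$
Here $\|\beta\|_{[k]}$ is the Euclidean norm of the $k$ entries of $\beta$ that are largest in magnitude, and $C$ is an absolute constant. The number $\delta\le1$ tends to zero both when $p/n\to1$ and when $p/n\to\infty$. A companion bound on subsets of coordinates controls the transferred parameters.

### 1.1. Related Work

The Euclidean formula for a single task is due to Belkin, Hsu and Xu [3]. Our lower bound is the known minimal price of interpolation [17]. After [6], Ju et al. [12] compared freezing with fine-tuning, Dar, LeJeune and Baraniuk [7] and Boharon and Dar [4] studied quadratic transfer penalties, and Song et al. [18] treated pooled data under distribution shift. All of these works use Euclidean geometry.

For a single task, Li and Wei [16] found the limiting risk of the minimum $\ell_1$-norm interpolator when $p$ is proportional to $n$. Wang, Donhauser and Yang [21] found it when $p\gg n$. Other norms are treated in [1, 2, 5, 13, 14, 15]. These results concern a prescribed norm. To our knowledge, no earlier bound holds for all symmetric penalties simultaneously, or gives the expected error of this class down to $p=n+2$.

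Our tools are Gordon's inequalities [8, 9] and their convex version [19]. Controlling symmetric norms through Gaussian order statistics is an idea from the study of Dvoretzky's theorem [10, 20]. In Appendix B.2 we first bound a norm of the interpolator and then bound the error of every interpolator with that norm, following Koehler et al. [13].

### 1.2. Paper Organization

Section 2 defines the problem. Section 3 characterizes the generalization error. Section 4 examines when the penalty matters, and Section 5 concludes. The proofs are in the Appendices.

## 2. Transfer Learning with Symmetric Penalties: Problem Definition

Throughout, $\|\cdot\|$ is the Euclidean norm, and $c,C$ are positive absolute constants that may change between lines.

**Definition 2.1.** A *symmetric penalty* is a convex function $f:\mathbb R^p\to\mathbb R$ that is invariant under permutations and sign changes of the coordinates and satisfies $f(b)>f(0)$ for $b\ne0$. For a matrix $X$ and a vector $y$, let $\mathcal M(X,y)$ be the set of vectors that minimize some symmetric penalty among the minimizers of $\|y-Xb\|$.

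### 2.1. Source Task: Data Model and Solution Form

We use the data model of [6]. The source data are $v=Z\theta+\xi$, where $Z\in\mathbb R^{\tilde n\times d}$ has independent standard Gaussian entries and $\xi\sim\mathcal N(0,\sigma_\xi^2I)$. A fixed set $\mathcal S$ contains the $\tilde p$ free coordinates. The source solution vanishes outside $\mathcal S$ and satisfies
$$\hat\theta_{\mathcal S}\in\mathcal M(Z_{\mathcal S},v).$$
It may be any measurable selection based on the source data.

### 2.2. Target Task: Data Model and Solution with Frozen Parameters

The target data are $y=X\beta+\epsilon$, where $X\in\mathbb R^{n\times d}$ is standard Gaussian and $\epsilon\sim\mathcal N(0,\sigma_\epsilon^2I)$. The tasks are related by $\theta=H\beta+\eta$, with $H$ fixed and $\eta\sim\mathcal N(0,\sigma_\eta^2I)$. The variables $Z,\xi,X,\epsilon,\eta$ are independent, and $\sigma_\xi,\sigma_\epsilon>0$.

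A fixed partition divides the coordinates into $p$ free ones $\mathcal F$, $t$ transferred ones $\mathcal T\subseteq\mathcal S$, and zeroed ones $\mathcal Z$. We assume $n,p,\tilde n,\tilde p\ge1$. The target solution satisfies
$$\hat\beta_{\mathcal T}=\hat\theta_{\mathcal T},\qquad \hat\beta_{\mathcal Z}=0,\qquad \hat\beta_{\mathcal F}\in\mathcal M(X_{\mathcal F},\,y-X_{\mathcal T}\hat\theta_{\mathcal T}).$$
This selection may depend on both datasets. The errors of interest are
$$\mathcal E_{\rm out}=\sigma_\epsilon^2+\mathbb E\|\hat\beta-\beta\|^2,\qquad \mathcal E_{\rm transfer}=\mathbb E\|\hat\theta_{\mathcal T}-\beta_{\mathcal T}\|^2 .$$

## 3. The Double Descent Phenomenon for Symmetric Penalties

### 3.1. Analytical Characterization of the Target Error

Define the amplification factors
$$\Gamma=\frac{\max(n,p)-1}{|p-n|-1},\qquad \tilde\Gamma=1+\frac{t}{|\tilde p-\tilde n|-1}.$$
We set $\Gamma=\infty$ if $|p-n|\le1$. We set $\tilde\Gamma=1$ if $t=0$, and $\tilde\Gamma=\infty$ if $t>0$ and $|\tilde p-\tilde n|\le1$.

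A superscript $\ell_2$ marks the errors obtained when both penalties are Euclidean. When both factors are finite, [6] gives
$$\mathcal E^{\ell_2}_{\rm out}=\Gamma\big(\sigma_\epsilon^2+\|\beta_{\mathcal Z}\|^2+\mathcal E^{\ell_2}_{\rm transfer}\big)+(1-n/p)_+\|\beta_{\mathcal F}\|^2. \tag{3.1}$$
For $t>0$, the transfer term is
$$\mathcal E^{\ell_2}_{\rm transfer}=\mathbb E\|(Z_{\mathcal S}^+Z_{\mathcal S}\theta_{\mathcal S})_{\mathcal T}-\beta_{\mathcal T}\|^2+\min\Big(1,\frac{\tilde n}{\tilde p}\Big)\frac{t\,(\sigma_\xi^2+\mathbb E\|\theta_{\mathcal S^c}\|^2)}{|\tilde p-\tilde n|-1}, \tag{3.2}$$
and [6] also evaluates the first expectation in closed form.

For $p\ge n+2$ let
$$k=p-n+1,\quad \Delta=\min(n,k),\quad L=\log\frac{ep}{\Delta},\quad
\delta=\begin{cases}\log(eL)/L&\text{if }\Delta\ge L^2,\\ L^{-1/4}&\text{otherwise.}\end{cases} \tag{3.3}$$
Define $\tilde k$ and $\tilde\delta$ from $(\tilde n,\tilde p)$ in the same way, and put
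$$h^2=\|\beta_{\mathcal F}\|_{[k]}^2,\qquad \tilde h^2=\mathbb E\|\theta_{\mathcal S}\|_{[\tilde k]}^2.$$
Set $h=\delta=0$ if $p<n$. Set $\tilde h=\tilde\delta=0$ if $\tilde p<\tilde n$ or $t=0$.

**Theorem 3.1.** *For any solutions as in Section 2, $\mathcal E_{\rm out}=\infty$ if and only if $\Gamma\tilde\Gamma=\infty$. Otherwise, with $\bar\sigma^2=\sigma_\epsilon^2+\|\beta_{\mathcal Z}\|^2+\mathcal E_{\rm transfer}$,*
$$\mathcal E_{\rm out}=\Gamma\,(\bar\sigma^2+r),\qquad 0\le r\le h^2+C\delta\,(\bar\sigma^2+\|\beta_{\mathcal F}\|^2), \tag{3.4}$$
*and*
$$\Big(\sqrt{\mathcal E_{\rm transfer}}-\sqrt{\mathcal E^{\ell_2}_{\rm transfer}}\Big)^2\le C\,\tilde\Gamma\,\Big(\tilde h^2+\tilde\delta\,(\sigma_\xi^2+\mathbb E\|\theta\|^2)\Big). \tag{3.5}$$

The theorem and its corollaries are proved in Appendix C. To state the corollaries, let
$$s^2=\min(\sigma_\epsilon^2,\sigma_\xi^2),\qquad M^2=\sigma_\epsilon^2+\sigma_\xi^2+\|\beta\|^2+\mathbb E\|\theta\|^2.$$

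**Corollary 3.2 (shape).** *For all dimensions, layouts and symmetric penalties,*
$$\tfrac13\,s^2\,\Gamma\tilde\Gamma\ \le\ \mathcal E_{\rm out}\ \le\ C M^2\,\Gamma\tilde\Gamma .$$

Thus the two peaks multiply, whatever the penalties are. In particular, this proves the double double descent for the minimum $\ell_1$-norm solution.

**Corollary 3.3 (height).** *If $\Gamma\tilde\Gamma<\infty$, then*
$$\left|\frac{\mathcal E_{\rm out}}{\mathcal E^{\ell_2}_{\rm out}}-1\right|\le C\,\frac{M^2}{s^2}\,\zeta,\qquad \zeta=\delta+\frac{h^2}{M^2}+\sqrt{\tilde\delta+\frac{\tilde h^2}{M^2}} .$$

Suppose that $p/n\to1$, $\tilde p/\tilde n\to1$, and $M/s$ is bounded. Then $h$ and $\tilde h$ involve a vanishing fraction of the coordinates. If these coordinates carry a vanishing fraction of the signal energy, then $\zeta\to0$, and (3.1) is asymptotically exact for every pair of symmetric penalties. This includes the case $p-n=\tilde p-\tilde n=2$.

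### 3.2. Analysis of All Symmetric Interpolators at Once

Theorem 3.1 follows from a result on a single task, which we prove in Appendix B.

**Theorem 3.4.** *Let $X\in\mathbb R^{n\times p}$ and $e\in\mathbb R^n$ be independent and standard Gaussian, with $p\ge n+2$. Let $y=X\beta+\sigma e$ with $\sigma>0$, and write*
$$\mathcal M=\mathcal M(X,y),\quad R(b)^2=\sigma^2+\|b-\beta\|^2,\quad B^2=\sigma^2+\|\beta\|^2,\quad h=\|\beta\|_{[k]}.$$
*Then*
$$\Gamma\sigma^2\le\mathbb E\inf_{b\in\mathcal M}R(b)^2\le\mathbb E\sup_{b\in\mathcal M}R(b)^2\le\Gamma\,(\sigma^2+h^2+C\delta B^2). \tag{3.6}$$
*For every fixed set $\mathcal T$ of $t$ coordinates,*
$$\mathbb E\sup_{b,b'\in\mathcal M}\|(b-b')_{\mathcal T}\|^2\le C\,(1+t/k)\,(h^2+\delta B^2). \tag{3.7}$$

## 4. When Does the Penalty Matter?

### 4.1. Concentrated Signals

The term $h^2$ is necessary, and its coefficient is optimal. The proof is in Appendix C.

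**Proposition 4.1.** *In Theorem 3.4, let $\beta$ have one nonzero entry, and fix $\sigma$ and $\|\beta\|$. If $k/p\to0$ and $k/\log p\to\infty$, then a minimum $\ell_\infty$-norm interpolator $\hat b$ satisfies*
$$\mathbb E R(\hat b)^2=(1+o(1))\,\Gamma\,(\sigma^2+h^2).$$

In the same setting the $\ell_2$ norm gives $(1+o(1))\Gamma\sigma^2$. Both ends of (3.6) are therefore attained. The $\ell_\infty$ penalty clips the large coefficient, which then acts as additional noise.

### 4.2. High Overparameterization

For $n\le p/2$ and $p\ge n+2$, we have $\Gamma-1\le 4n/p\le C\delta$. Hence (3.4) gives $\mathcal E_{\rm out}\le(1+C\delta)(\bar\sigma^2+\|\beta_{\mathcal F}\|^2)$. Given the transferred parameters, no symmetric target penalty is then worse than the $\ell_2$ norm by more than a factor $1+C\delta$, for any signal.

The rate $\log(eL)/L$ cannot be replaced by $o(1/L)$. For $\beta=0$ and $p=n^2$, the minimum $\ell_1$-norm interpolator has $R^2=\sigma^2\big(1+(1+o(1))/\log n\big)$ with probability tending to one [21].

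### 4.3. Benefits in Transferred versus Zeroed Parameters

By (3.1), transferring $\mathcal T$ instead of zeroing it changes the Euclidean error by $\Gamma(\mathcal E^{\ell_2}_{\rm transfer}-\|\beta_{\mathcal T}\|^2)$. Apply (C.1) to both layouts. It shows that the change has the same sign for all symmetric penalties whenever
$$\big|\mathcal E^{\ell_2}_{\rm transfer}-\|\beta_{\mathcal T}\|^2\big|>CM^2\tilde\Gamma\zeta .$$

### 4.4. Penalties without Symmetry

Convexity alone gives no upper bound. For $p>n$, take $f(b)=\sum_{i\le n}b_i^2+w\sum_{i>n}b_i^2$. As $w\to\infty$, the solution converges to the one that uses only the first $n$ features. By Fatou's lemma, its expected error tends to infinity.

## 5. Conclusions

The location and order of both peaks in frozen parameter transfer are the same for all symmetric convex penalties. For spread-out signals and bounded signal-to-noise ratios, their leading constants agree as well.

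The bounds have limits. For the $\ell_2$ norm itself, (3.1) remains more precise. When $n/p$ stays away from $0$ and $1$, the error depends on the penalty at leading order [16], and we determine it only up to constants and signal terms. We do not claim that the exponent $1/4$ in (3.3) is optimal.

## Appendix A. Auxiliary Results

### A.1. Properties of Gaussian Matrices

Let $G\in\mathbb R^{m\times l}$, $g\in\mathbb R^m$ and $g'\in\mathbb R^l$ be independent and standard Gaussian, and let $x>0$. The first two facts are Gordon's inequalities [8, 9] combined with Gaussian concentration.

**(G1)** Let $\|\cdot\|_*\le a\|\cdot\|$ be a norm on $\mathbb R^m$. With probability at least $1-2e^{-x^2/2}$, all unit vectors $\lambda$ satisfy $\big|\|G\lambda\|_*-\mathbb E\|g\|_*\big|\le a(\sqrt l+x)$.

**(G2)** For a set $\Omega\subset\mathbb R^l$ of unit vectors, with probability at least $1-e^{-x^2/2}$,
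$$\inf_{u\in\Omega}\|Gu\|\ge\sqrt m-1-\mathbb E\sup_{u\in\Omega}\langle g',u\rangle-x.$$

**(G3)** For a compact convex $Q\subset\mathbb R^m$,
$$\mathbb P\{G\lambda\notin Q\text{ for all }\|\lambda\|\le1\}\le2\,\mathbb P\{\operatorname{dist}(g,Q)>\|g'\|\}.$$

To obtain (G3), write
$$\min_{\|\lambda\|\le1}\operatorname{dist}(G\lambda,Q)=\min_{\|\lambda\|\le1}\max_{\|u\|\le1}\Big[\langle u,G\lambda\rangle-\max_{z\in Q}\langle u,z\rangle\Big].$$
This problem is convex–concave on compact convex sets. By [19], its value exceeds $a>0$ with at most twice the probability that an auxiliary value is at least $a$. The auxiliary problem replaces $\langle u,G\lambda\rangle$ by $\|\lambda\|\langle g,u\rangle+\|u\|\langle g',\lambda\rangle$. The choice $\lambda=-g'/\|g'\|$ bounds its value by $(\operatorname{dist}(g,Q)-\|g'\|)_+$. Now let $a\downarrow0$.

**(G4)** Let $1\le r<r'$ and $m\ge1$. Suppose that $Y\ge0$, $\|Y\|_{L^{r'}}\le Am$, and $\mathbb P\{Y>Ax\}\le4e^{-x^2/2}$ for $1\le x\le\sqrt m/8$. Then $\|Y\|_{L^r}\le C_{r,r'}A$.

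This is immediate for $m<64$. Otherwise, integrate the tail up to $A\sqrt m/8$ and apply Hölder's inequality on the remaining event, whose probability is at most $4e^{-m/128}$.

### A.2. Reduction to Ky Fan Norms

Let $b_1^*\ge\dots\ge b_p^*$ be the ordered absolute entries of $b$, and let $K_j(b)=\sum_{i\le j}b_i^*$. This is a norm, $K_j(b)\le\sqrt j\|b\|$, and $K_j(b)/j$ is nonincreasing in $j$.

**Lemma A.1.** *Let $X$ have full row rank and let $y\ne0$. An interpolator $b$ belongs to $\mathcal M(X,y)$ if and only if, for every interpolator $b^\circ$, some $j$ has $K_j(b)\le K_j(b^\circ)$. In that case $\|b\|\le p\|b^\circ\|$.*

*Proof.* Suppose that $K_j(b^\circ)<K_j(b)$ for all $j$. Then there is $a\in(0,1)$ with $K_j(b^\circ)\le K_j(ab)$ for all $j$. By the classical description of weak majorization, $b^\circ$ is a convex combination of signed permutations of $ab$. Hence $f(b^\circ)\le f(ab)<f(b)$ for every symmetric penalty, and $b\notin\mathcal M$.

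Conversely, a vector with the stated property minimizes the symmetric norm $\max_jK_j(\cdot)/K_j(b)$ among the interpolators. Finally, $\|b\|_\infty\le K_j(b)\le\|b^\circ\|_1$ gives the norm bound. ∎

In particular, $\mathcal M$ is compact.

### A.3. Ky Fan Norms on a Random Subspace

Let $p\ge p_0$, where $p_0$ is a large absolute constant. Then $\Delta\le(p+1)/2\le0.6p$. For a standard Gaussian $g\in\mathbb R^p$, put
$$\mu_j=\mathbb EK_j(g),\qquad q=\lceil\Delta L\rceil\le p,\qquad \kappa=\frac{\log(eL)}{L}\le C\delta .$$
The standard estimate $\mu_j\asymp j\sqrt{\log(ep/j)}$ [10], together with $\log(ep/q)\asymp L$, gives
$$\mu_j^2/j\ge c\,\Delta L^2\sqrt{j/q},\qquad \mu_j\le Cj\sqrt L\qquad(j\ge q). \tag{A.1}$$
We also need a sharp constant at $j=q$:
$$q/\mu_q\le(1+C\kappa)/\sqrt{2L}. \tag{A.2}$$
For bounded $L$ this follows from the same estimate. For large $L$, choose $u$ with $p\,\mathbb P\{|g_1|>u\}=2qL$, so that $u^2=2L-O(\log L)$. By Chernoff's bound, at least $q$ entries exceed $u$ in magnitude, except with probability $e^{-qL/4}$. Thus $\mu_q\ge qu(1-e^{-L/4})$, which proves (A.2).

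Define the norm
$$N(z)=\max\Big\{\frac{q\|z\|_\infty}{\mu_q},\ \max_{j\ge q}\frac{K_j(z)}{\mu_j}\Big\}.$$
By (A.1) and (A.2), $N(z)\le C\|z\|/\sqrt L$. Let $\alpha=(2L+4\log L+8)^{1/2}$. From (A.2) and $\mathbb P\{|g_1|>u\}\le e^{-u^2/2}$ we get
$$\frac{\alpha q}{\mu_q}\le1+C\kappa,\qquad p\,\mathbb E(|g_1|-\alpha)_+^2\le2pe^{-\alpha^2/2}\le\frac{\Delta}{(8L)^2},\qquad \mathbb P\{|g_1|>\alpha-1\}\le\frac1{L^2}. \tag{A.3}$$

**Lemma A.2.** *Let $G\in\mathbb R^{p\times\Delta}$ be standard Gaussian. Let $\rho_-$ and $\rho_+$ be the minimum and maximum of $K_j(G\lambda)/\mu_j$ over $j\ge q$ and $\|\lambda\|=1$. Then*
$$\|(\rho_+-1)_+\|_{L^{100}}+\|(1/\rho_--1)_+\|_{L^{100}}\le C\kappa .$$

*Proof.* By (G1), (A.1) and a union bound, for $u\ge C$,
$$\mathbb P\{\max(\rho_+-1,\,1-\rho_-)>u\kappa\}\le2\sum_{j\ge q}e^{-cu^2\Delta\log^2(eL)\sqrt{j/q}}\le Cq\,e^{-cu^2\Delta\log^2(eL)}\le Ce^{-cu^2}.$$
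The last step uses $q\le2\Delta L$. This handles $\rho_+$, and it handles $\rho_-$ on the event $\rho_-\ge1/2$. The complementary event has probability at most $Ce^{-c/\kappa^2}$.

Let $w=\min_{\|\lambda\|=1}\|G\lambda\|_1$. Since $K_j(z)\ge j\|z\|_1/p$, (A.1) gives $1/\rho_-\le C\sqrt L\,p/w$. Since $\sqrt{2/\pi}>\sqrt{0.6}$, (G1) gives $w\ge cp$ except with probability $2e^{-cp}$.

Always $w^{-2}\le\operatorname{Tr}(G^TG)^{-1}$. This trace is a sum of $\Delta$ inverse $\chi^2_{p-\Delta+1}$ variables, so its $L^{200}$ norm is bounded for $p\ge p_0$. By Hölder's inequality, $\|1/\rho_-\|_{L^{200}}\le C\sqrt L$. A second application bounds the contribution of $\{\rho_-<1/2\}$ by $C\sqrt Le^{-c/\kappa^2}\le C\kappa$. ∎

## Appendix B. Proof of Theorem 3.4

For any interpolator $b$, the vector $b-\beta-\sigma X^+e$ lies in $\ker X$. Therefore
$$R(b)^2=\sigma^2+\sigma^2\|X^+e\|^2+\|b-\beta-\sigma X^+e\|^2. \tag{B.1}$$
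By the inverse Wishart formula, the first two terms together have mean $\Gamma\sigma^2$. This proves the lower bound in (3.6). For $p=n+1$ their mean is infinite.

If $p<p_0$, then $\delta\ge c$, and the other claims follow from $\|b\|\le p\|X^+y\|$. From now on assume $p\ge p_0$.

### B.1. The Case $k\le n$

Here $\Delta=k$.

**Step 1: parameterization.** A vector $b$ interpolates exactly when $(\sigma,b-\beta)\in\ker[-e,X]$. This kernel is a uniformly distributed $k$-dimensional subspace of $\mathbb R^{p+1}$, and it determines $\mathcal M$. We may therefore replace it by the range of a standard Gaussian matrix $\bar G\in\mathbb R^{(p+1)\times k}$. Denote the first row of $\bar G$ by $a^T$ and its other rows by $G$. The interpolators are
$$b=\beta+G\lambda,\qquad\langle a,\lambda\rangle=\sigma,\qquad\text{and then } R(b)=\|\bar G\lambda\|. \tag{B.2}$$
This representation is valid for every $p>n$.

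Let $\lambda_0=\sigma a/\|a\|^2$ and $\gamma=\|\lambda_0\|=\sigma/\|a\|$. Then $G\lambda_0=\gamma g$, where $g$ is standard Gaussian and independent of $a$. Since $k\ge3$, chi-square moments give
$$\mathbb E\gamma^2=\frac{\sigma^2}{k-2},\qquad\|\gamma\|_{L^{11/4}}\le\frac{C\sigma}{\sqrt k},\qquad\Big\|\gamma-\frac\sigma{\sqrt k}\Big\|_{L^{5/2}}\le\frac{C\sigma}k. \tag{B.3}$$

**Step 2: one interpolator controls all of $\mathcal M$.** Let $b^\circ$ minimize $N$ among the interpolators, and let $N_*=N(b^\circ)$. For $b=\beta+G\lambda\in\mathcal M$, Lemma A.1 gives an index with $K_j(b)\le K_j(b^\circ)$. If $j<q$, then
$$K_q(b)/q\le K_j(b)/j\le\|b^\circ\|_\infty\le N_*\mu_q/q.$$
So in all cases some $j\ge q$ satisfies $K_j(b)\le N_*\mu_j$. On the other hand, $K_j(b)\ge\rho_-\mu_j\|\lambda\|-\sqrt j\|\beta\|$. By (A.1),
$$\rho_-\|\lambda\|\le N_*+\frac{CB}{L\sqrt k}. \tag{B.4}$$

Put $\Theta=(\gamma^2+h^2/k)^{1/2}$. The next two steps prove
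$$\|(N_*-\Theta)_+\|_{L^{5/2}}\le C\delta B/\sqrt k. \tag{B.5}$$

**Step 3: small $k$.** The interpolator $\beta+\gamma g$ gives
$$N_*\le\gamma N(g)+CB/\sqrt L.$$
We have $N(g)\le\max(\rho_+,\,q\|g\|_\infty/\mu_q)$ and $\mathbb P\{\|g\|_\infty>\sqrt{2\log p}+u\}\le e^{-u\sqrt{2\log p}}$. Also $\log p\le L+\log k$. For every $k$, it follows that $\|N(g)\|_{L^{100}}\le C\sqrt k$. By independence,
$$\|N_*\|_{L^{11/4}}\le CB. \tag{B.6}$$
If $k\le\sqrt L$, then (A.2) and Lemma A.2 give $\|(N(g)-1)_+\|_{L^{100}}\le C\kappa$. Moreover $B/\sqrt L\le L^{-1/4}B/\sqrt k$. This proves (B.5) for such $k$.

**Step 4: large $k$.** We find an interpolator with small entries. For $1\le x\le\sqrt k/8$, put
$$V^2=\sigma^2+h^2+\frac{\|\beta\|^2}{L^2},\qquad \omega=\frac{V}{\sqrt k\,(1-\frac1{8L})-4x},\qquad Q=\Big\{\frac\sigma\omega\Big\}\times\Big([-\alpha,\alpha]^p-\frac\beta\omega\Big).$$

The function $\psi(\nu)=\mathbb E(|g_1+\nu|-\alpha)_+^2$ is even, and $\psi''(\nu)=2\,\mathbb P\{|g_1+\nu|>\alpha\}$. Hence $\psi(\nu)\le\psi(0)+\nu^2$ for all $\nu$. For $|\nu|\le1$, (A.3) gives the better bound $\psi(\nu)\le\psi(0)+\nu^2/L^2$.

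Every entry of $\beta$ outside the $k$ largest has magnitude at most $h/\sqrt k\le\omega$. So a standard Gaussian $\bar g\in\mathbb R^{p+1}$ satisfies
$$\mathbb E\operatorname{dist}(\bar g,Q)^2=1+\frac{\sigma^2}{\omega^2}+\sum_i\psi\Big(\frac{\beta_i}\omega\Big)\le1+\frac k{(8L)^2}+\frac{V^2}{\omega^2}.$$
Thus $\mathbb E\operatorname{dist}(\bar g,Q)\le\sqrt k+1-4x$, while a standard Gaussian vector in $\mathbb R^k$ has mean norm at least $\sqrt k-1$. The two means differ by at least $2x$. Apply Gaussian concentration and (G3), and rescale by $\omega$. With probability at least $1-4e^{-x^2/2}$, there is an interpolator $b'=\beta+G\lambda'$ with
$$\|\lambda'\|\le\omega,\qquad\|b'\|_\infty\le\alpha\omega. \tag{B.7}$$

On this event, (A.1) and (A.3) give
$$N_*\le N(b')\le\omega\big(1+C\kappa+(\rho_+-1)_+\big)+\frac{CB}{L\sqrt k}.$$
Inserting the value of $\omega$,
$$N_*\le\sqrt{\frac{\sigma^2+h^2}k}+\frac{CB}{\sqrt k}\big(\kappa+(\rho_+-1)_+\big)+\frac{CBx}{k}.$$
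Apply (G4), with $A=CB/k$ and $m=k$, to the positive part of $N_*$ minus the first two terms. Its moment hypothesis is (B.6). Then use the last estimate in (B.3) to replace $\sigma/\sqrt k$ by $\gamma$. We obtain
$$\|(N_*-\Theta)_+\|_{L^{5/2}}\le C(\kappa+k^{-1/2})B/\sqrt k.$$
For $k>\sqrt L$ we have $k^{-1/2}\le\delta$, so (B.5) holds in this case too.

**Step 5: conclusion.** By (B.4), (B.5), Lemma A.2 and Hölder's inequality, there is one random variable $Y\ge0$ such that every $b\in\mathcal M$ has
$$\|\lambda\|\le\Theta+Y,\qquad\|Y\|_{L^{12/5}}\le C\delta B/\sqrt k.$$
By (G1), $\|\bar G\|_{\rm op}\le\sqrt{p-1}\,(1+Y')$, where $Y'\ge0$ and $\|Y'\|_{L^{100}}\le C\sqrt{k/p}\le C\kappa$. Hence
$$\Big\|\sup_{\mathcal M}R\Big\|_{L^2}\le\sqrt{p-1}\,\Big(\|\Theta\|_{L^2}+\frac{C\delta B}{\sqrt k}\Big).$$
Since $\mathbb E\Theta^2\le(\sigma^2+h^2)/(k-2)$ and $\Gamma=(p-1)/(k-2)$, this proves (3.6).

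Next, $\lambda-\lambda_0$ is orthogonal to $\lambda_0$. Therefore
$$\|\lambda-\lambda_0\|^2\le h^2/k+2\Theta Y+Y^2.$$
The right side has $L^{6/5}$ norm at most $(h^2+C\delta B^2)/k$. The rows of $G$ indexed by $\mathcal T$ form a matrix whose squared operator norm has $L^6$ norm at most $C(t+k)$. Since $b-b'=G(\lambda-\lambda')$ for any two interpolators, Hölder's inequality proves (3.7).

### B.2. The Case $n<k$

Here $\Delta=n$ and $1\le\Gamma\le C$. Also $\Gamma h^2\ge\Gamma(k/p)\|\beta\|^2\ge\|\beta\|^2$. For (3.6) it therefore suffices to prove
$$\Big\|\sup_{\mathcal M}R\Big\|_{L^2}\le(1+C\delta)B. \tag{B.8}$$
Then (3.7) follows as well, because (B.1) gives
$$\mathbb E\sup_{b,b'\in\mathcal M}\|b-b'\|^2\le4\Big(\mathbb E\sup_{\mathcal M}R^2-\Gamma\sigma^2\Big).$$

**Step 1: a common norm bound.** Put $\bar\mu_j=\mu_j$ for $j\ge q$, and $\bar\mu_j=j\mu_q/q$ for $j<q$. With $b_{p+1}^*=0$, define
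$$W(b)=\sum_j(b_j^*-b_{j+1}^*)\,\bar\mu_j.$$
Since $K_j(z)\le N(z)\bar\mu_j$ for every $j$, rearrangement and summation by parts give
$$\langle z,b\rangle\le\sum_iz_i^*b_i^*=\sum_j(b_j^*-b_{j+1}^*)K_j(z)\le N(z)W(b). \tag{B.9}$$

Let $b\in\mathcal M$ and $P_b=\{z:K_j(z)\le K_j(b)\text{ for all }j\}$. By Lemma A.1, the affine space of interpolators misses the interior of $P_b$. The normal of a separating hyperplane is orthogonal to $\ker X$. So there is a unit $\lambda\in\mathbb R^n$ with $\langle X^T\lambda,z\rangle\le\langle\lambda,y\rangle$ for all $z\in P_b$.

Take $z$ to be the signed permutation of $b$ that is aligned with $X^T\lambda$. Define $\rho_-$ as in Lemma A.2 with $G=X^T$. Then $K_j(X^T\lambda)\ge\rho_-\bar\mu_j$ for all $j$, and we obtain
$$W(b)\le\|y\|/\rho_-. \tag{B.10}$$

Taking $z=b$ in (B.9) gives $\|b\|\le CW(b)/\sqrt L$. Since $y\sim\mathcal N(0,B^2I_n)$ and $R(b)\le B+\|b\|$,
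$$\Big\|\sup_{\mathcal M}R\Big\|_{L^4}\le B\big(1+C\sqrt{n/L}\big). \tag{B.11}$$
This proves (B.8) when $n\le\sqrt L$.

**Step 2: from the norm bound to the error.** For $\tau>0$, consider the set of unit vectors
$$\Omega=\Big\{\frac{(\sigma,b-\beta)}{R(b)}:\ R(b)\ge B,\ W(b)\le\tau R(b)\Big\}.$$
Every $b$ in this definition has $\|b\|\le2R(b)$.

Let $(g_0,g)$ be standard Gaussian, and let $g^c$ be $g$ clipped to $[-\alpha,\alpha]^p$. By (A.3) and Lemma A.2, $\mathbb EN(g^c)\le1+C_1\kappa$ for an absolute constant $C_1$, and $\mathbb E\|g-g^c\|\le\sqrt n/(8L)$. The variable $(\sigma g_0-\langle g,\beta\rangle)/B$ is standard Gaussian. So (B.9) gives
$$\mathbb E\sup_{u\in\Omega}\langle(g_0,g),u\rangle\le1+(1+C_1\kappa)\tau+\frac{\sqrt n}{4L}.$$

For $1\le x\le\sqrt n/8$, choose
$$\tau=\frac{\sqrt n\,(1-\frac1{4L})-4x}{1+C_1\kappa}.$$
By (G2), $\ker[-e,X]$ misses $\Omega$ with probability at least $1-e^{-x^2/2}$. On this event every interpolator has $R(b)\le\max(B,W(b)/\tau)$. With $U=\|y\|/(\rho_-\sqrt n)$, (B.10) then yields
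$$\sup_{\mathcal M}R\le B(1+C\kappa)+C(U-B)_++CBx/\sqrt n.$$
Lemma A.2 and chi-square concentration give $\|(U-B)_+\|_{L^2}\le CB(\kappa+n^{-1/2})$. Apply (G4) as before, with $A=CB/\sqrt n$, $m=n$ and the moment bound (B.11). We obtain
$$\Big\|\sup_{\mathcal M}R\Big\|_{L^2}\le B(1+C\kappa+Cn^{-1/2}).$$
This proves (B.8) for $n>\sqrt L$. ∎

## Appendix C. Proofs for the Transfer Learning Results

### C.1. Proof of Theorem 3.1

Condition on $\eta$ and the source data. Then $y-X_{\mathcal T}\hat\theta_{\mathcal T}$ equals $X_{\mathcal F}\beta_{\mathcal F}$ plus Gaussian noise independent of $X_{\mathcal F}$. The noise variance is
$$\sigma^2=\sigma_\epsilon^2+\|\beta_{\mathcal Z}\|^2+\|\hat\theta_{\mathcal T}-\beta_{\mathcal T}\|^2,$$
and the test error is $\sigma^2+\|\hat\beta_{\mathcal F}-\beta_{\mathcal F}\|^2$.

For $p\le n$ the least squares solution is unique, and the conditional mean error is $\Gamma\sigma^2$ [3, 6]. For $p=n+1$ it is infinite by (B.1). For $p\ge n+2$ we use (3.6), whose bounds are affine in $\sigma^2$. Taking expectations proves (3.4).

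Given $\eta$, the source task is a single task with signal $\theta_{\mathcal S}$ and noise variance $\sigma_\xi^2+\|\theta_{\mathcal S^c}\|^2$. For $\tilde p\le\tilde n$ its solution is the Euclidean one, which is covered by [6]. For $\tilde p\ge\tilde n+2$, both $\hat\theta_{\mathcal S}$ and the Euclidean solution lie in $\mathcal M(Z_{\mathcal S},v)$. So (3.7) and the triangle inequality in $L^2$ prove (3.5). In particular, $\mathcal E_{\rm out}<\infty$ when $\Gamma\tilde\Gamma<\infty$.

It remains to treat $\tilde p=\tilde n+1$ with $t>0$. By (B.2), $\hat\theta_{\mathcal S}=\theta_{\mathcal S}+\gamma g+zg'$ for a scalar $z$. Here $g,g'$ are independent standard Gaussian vectors, independent of $\gamma$, and $\mathbb E\gamma^2=\infty$. Lemma A.1 gives
$$|z|\,\|g'\|\le(\tilde p+1)(\|\theta_{\mathcal S}\|+\gamma\|g\|).$$
Fix $i\in\mathcal T$. Since $\tilde p\ge2$, the event
$$\{|g_i|\ge2,\ (\tilde p+1)\|g\|\,|g_i'|\le\|g'\|\}$$
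has positive probability, and it is independent of $\gamma$. On it, $|\hat\theta_i|\ge\gamma-2\|\theta_{\mathcal S}\|$. Hence $\mathcal E_{\rm transfer}=\mathcal E_{\rm out}=\infty$. ∎

### C.2. Proofs of Corollaries 3.2 and 3.3

We may assume $\Gamma\tilde\Gamma<\infty$. By (3.2) and (3.5), both transfer errors are at most $CM^2\tilde\Gamma$. The upper bound in Corollary 3.2 now follows from (3.4).

For the lower bound, use $\mathcal E_{\rm out}\ge\Gamma(\sigma_\epsilon^2+\mathcal E_{\rm transfer})$. The case $t=0$ is immediate, and the case $\tilde p<\tilde n$ follows from (3.2). Otherwise let $m=\tilde p-\tilde n\ge2$. By (B.2),
$$\hat\theta_{\mathcal T}-\beta_{\mathcal T}=\theta_{\mathcal T}-\beta_{\mathcal T}+\gamma g_{\mathcal T}+\big(G(\lambda-\lambda_0)\big)_{\mathcal T}.$$
Since $\lambda-\lambda_0\perp a$, the last vector lies in a subspace of dimension at most $m$ that is independent of $g$ given $a$. Projecting onto its orthogonal complement gives $\mathcal E_{\rm transfer}\ge\sigma_\xi^2(t-m)_+/(m-1)$. Thus
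$$\sigma_\epsilon^2+\mathcal E_{\rm transfer}\ge s^2\max\Big(1,\frac{t-1}{m-1}\Big)\ge\frac{s^2\tilde\Gamma}3.$$

For Corollary 3.3, apply (3.4) to the given solutions and to the Euclidean ones. Both remainders are at most $C\tilde\Gamma(h^2+\delta M^2)$. By (3.5), the transfer errors differ by at most $CM\tilde\Gamma(\tilde h^2+\tilde\delta M^2)^{1/2}$. Therefore
$$|\mathcal E_{\rm out}-\mathcal E^{\ell_2}_{\rm out}|\le CM^2\,\Gamma\tilde\Gamma\,\zeta. \tag{C.1}$$
Divide by $\mathcal E^{\ell_2}_{\rm out}\ge s^2\Gamma\tilde\Gamma/3$. ∎

### C.3. Proof of Proposition 4.1

Here $h=\|\beta\|$ and $\delta\to0$, so (3.6) gives the upper bound.

Let $\beta_1$ be the nonzero entry, and write $\hat b=\beta+G\lambda$ as in (B.2). The following statements hold with probability tending to one. By (B.7) with $x=\sqrt k/8$,
$$\|\hat b\|_\infty\le CB\sqrt{L/k}=o(B).$$
The first two rows of $\bar G$ have operator norm $(1+o(1))\sqrt k$. They map $\lambda$ to $(\sigma,\hat b_1-\beta_1)$, which has norm $(1-o(1))B$. Hence $\|\lambda\|\ge(1-o(1))B/\sqrt k$.

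The least singular value of $\bar G$ is $(1-o(1))\sqrt p$, so $R(\hat b)^2\ge(1-o(1))B^2p/k$. Since $\Gamma\sim p/k$, the lower bound follows. ∎
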